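\documentclass[reqno]{amsart}
\usepackage{amssymb}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Md}{\mathbb{M}_d}
\newcommand{\ww}{\mathbf{W}}
\newcommand{\uu}{\mathbf{U}}
\newcommand{\bfG}{\mathbf{G}}
\newcommand{\fiber}{\mathcal{F}}
\newcommand{\orbit}{\mathcal{O}}
\newcommand{\branch}{\mathcal{B}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fk}{\mathfrak{k}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\Vreg}{V_{\mathrm{reg}}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
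\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title[The optimal stability of balancing flows]{The optimal stability of balancing flows in the Deep Linear Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lindsey and Menon showed that the gradient flow of the $L^2$ regularizer on a full-rank fiber of the deep linear network (DLN) multiplies the moment map by exactly $e^{-2t}$. We determine how stable a flow with this property can be. Their flow has no modulus of continuity when the depth $N$ is at least three and the width is at least two. Every flow that preserves the fibers and obeys the same law has Lipschitz constant at least $e^{(N-1)t}$, and none is differentiable everywhere. The bound is attained exactly, modulo the unitary symmetry and at every width and rank, by the Newton flow of the Kempf-Ness function.

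We prove that the Newton vector field is globally Lipschitz for every linear action of a reductive group. As a consequence, the norm balanced realization of a linear system of order $n$ depends H\"older continuously on the system, with the sharp exponent $1/(n+1)$.
\end{abstract}

\maketitle

\section{Overview}
\subsection{The main results}
A balancing flow simplifies the weights of a network while keeping fixed the function that the network computes. Lindsey and Menon~\cite{LM} found a balancing flow for the DLN whose rate does not depend on that function, however close it is to low rank. We ask whether the dependence on the initial weights can be equally uniform. The question is natural because regularized training drives networks towards low rank.

Fix a depth $N\geq 2$ and a width $d\geq 1$. A network is a tuple $\ww=(W_N,\ldots,W_1)\in\Md^N$ of $d\times d$ matrices over $\R$ or $\C$. Its end-to-end matrix and its moments $\bfG=(G_{N-1},\ldots,G_1)$ are
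\begin{equation}
X(\ww)=W_N\cdots W_1,\qquad G_k(\ww)=W_kW_k^*-W_{k+1}^*W_{k+1}.
\end{equation}
The level sets of the first map are the fibers $\fiber_X$. A network is \emph{balanced} if $\bfG=0$~\cite{ACH}, and $\orbit_X$ is the set of balanced networks in $\fiber_X$. We write $\Omega$ for the set of networks with invertible $X$. The inner product is $\sum_k\mathrm{Re}\Tr(A_k^*B_k)$ and $\|\cdot\|$ is the associated norm.

The group $\GG=GL(d)^{N-1}$ acts on each fiber by $W_k\mapsto A_kW_kA_{k-1}^{-1}$, where $A_0=A_N=I$. Let $\KK$ be its unitary (or orthogonal) subgroup. Networks that differ by $\KK$ differ only in the orthonormal bases of the hidden layers, so we compare outcomes using
\begin{equation}\label{eq:dist}
\dist(\ww,\ww')=\min_{\mathbf{Q}\in\KK}\|\ww-\mathbf{Q}\cdot\ww'\|.
\end{equation}

The \emph{regularizing flow} $\Psi_t:\Omega\to\Omega$ is the downward gradient flow of $\frac12\|\ww\|^2$ on each fiber, for the induced metric. By~\cite[Theorem 2]{LM}, the map $\Phi=\Psi_t$ obeys the \emph{scaling law}
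\begin{equation}\label{eq:law}
X(\Phi(\ww))=X(\ww),\qquad \bfG(\Phi(\ww))=e^{-2t}\,\bfG(\ww).
\end{equation}
Our first result is that the weights behave much worse than the moments.

\begin{theorem}\label{thm:unstable}
Assume $N\geq3$ and $t>0$. Let $\overline{\ww}$ be a balanced network with $0<\rank X(\overline{\ww})<d$. Every neighborhood of $\overline{\ww}$ contains sequences $\ww^n,\widetilde{\ww}^n\in\Omega$ such that
\begin{equation}
X(\ww^n)=X(\widetilde{\ww}^n),\quad \|\ww^n-\widetilde{\ww}^n\|\to0,\quad \inf_n\dist(\Psi_t\ww^n,\Psi_t\widetilde{\ww}^n)>0.
\end{equation}
\end{theorem}

In particular, $\Psi_t$ has no continuous extension to $\Md^N$, even modulo $\KK$. The threshold is exact: the vector field of $\Psi_t$ is globally Lipschitz when $N=2$ or $d=1$ (Remark~\ref{rem:two}).

One may try to do better with another metric, another regularizer or a discrete algorithm. The next theorem limits all such attempts. Define the \emph{sensitivity} of a map $\Phi:\Omega\to\Omega$ by
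\begin{equation}
L(\Phi)=\sup_{\ww\neq\ww'}\frac{\dist(\Phi(\ww),\Phi(\ww'))}{\|\ww-\ww'\|},
\end{equation}
and consider also the following weak form of~\eqref{eq:law}:
\begin{equation}\label{eq:weak}
X(\Phi(\ww))=X(\ww),\qquad \|\bfG(\Phi(\ww))\|\leq e^{-2t}\,\|\bfG(\ww)\|.
\end{equation}

\begin{theorem}\label{thm:lower}
Let $t>0$.
\begin{enumerate}
\item[(a)] If $\Phi$ satisfies~\eqref{eq:law} on $\Omega$, then $L(\Phi)\geq e^{(N-1)t}$.
\item[(b)] If $\Phi$ satisfies~\eqref{eq:weak} on $\Omega$, then $L(\Phi)\geq c\,e^{(N-1)t}$, where $c=c(N,d)>0$.
\item[(c)] If $X$ is singular and $\Phi$ satisfies~\eqref{eq:weak} on a neighborhood of $\orbit_X$ in $\Md^N$, then $\Phi$ fails to be differentiable at some point of $\orbit_X$.
\end{enumerate}
\end{theorem}

The most that Theorem~\ref{thm:lower} allows is a Lipschitz flow with sensitivity $e^{(N-1)t}$. Such a flow exists. The tangent vectors to the $\GG$-orbit of $\ww$ are
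\begin{equation}\label{eq:tangent}
\mathbf{w}_{\mathbf{a}}=(a_kW_k-W_ka_{k-1})_{1\leq k\leq N},\qquad a_0=a_N=0.
\end{equation}
The regularizing flow projects $-\ww$ orthogonally onto the space of all these vectors. Let $F(\ww)$ be instead the orthogonal projection of $-\ww$ onto the subspace in which every $a_k$ is \emph{Hermitian}. We call $\dot{\ww}=F(\ww)$ the \emph{Newton flow}.

\begin{theorem}\label{thm:newton}
The vector field $F$ is Lipschitz on all of $\Md^N$, with constant at most $N(5+\log_2(Nd^2))$. Its flow $\Phi_t$ satisfies~\eqref{eq:law} at every rank, and
\begin{equation}\label{eq:optimal}
\dist(\Phi_t\ww,\Phi_t\ww')\leq e^{(N-1)t}\dist(\ww,\ww'),\qquad t\geq0.
\end{equation}
Each trajectory converges to a balanced network $\Phi_\infty\ww$, with
\begin{equation}
\|\Phi_t\ww-\Phi_\infty\ww\|\leq\sqrt{N+1}\,e^{-t}\|\ww\|.
\end{equation}
\end{theorem}

Thus the least sensitivity compatible with the scaling law is exactly $e^{(N-1)t}$, at every width.

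\subsection{Balancing flows in deep learning and invariant theory}
\subsubsection{The DLN}
The closest earlier work is~\cite{LM}, from which we take the setting and the scaling law. In terms of the block tridiagonal operator $\mathbf{H}$ of that paper, both flows have the form $\dot{\ww}=-\mathbf{w}_{\mathbf{b}}$. The regularizing flow solves $\mathbf{H}(\mathbf{b})=\bfG$ for a general $\mathbf{b}$. The Newton flow solves $\mathbf{H}(\mathbf{b})+\mathbf{H}(\mathbf{b})^*=2\bfG$ for a Hermitian $\mathbf{b}$.

Lindsey and Menon remark that their calculation extends to lower rank, provided one works on a manifold. The singular fibers are unions of manifolds, described in~\cite{PLR,SB}. Our proof of Theorem~\ref{thm:unstable} shows that the gradient flows on different components of a fiber disagree where the components meet. More recently, Pfaff and Uhlenbeck~\cite{PU} have studied the regularizing flow at large depth. They work with invertible matrices and do not consider this degeneration.

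\subsubsection{Gradient flows and Newton's method}
The classical balancing flow in geometric invariant theory is the gradient flow of the squared moment map, called the Kirwan-Ness flow in~\cite{LM}. It retracts the whole space continuously onto the zeros of the moment map~\cite{Neeman,Lerman,Wallach}. Since it is smooth, Theorem~\ref{thm:lower}(c) shows that it cannot contract $\|\bfG\|$ by a uniform factor in a fixed time.

The exact exponential decay of the residual under a continuous Newton method is classical~\cite{Smale}. Regularized Newton methods with constrained steps have been analyzed for the Kempf-Ness function by B\"urgisser, Franks, Garg, Oliveira, Walter and Wigderson~\cite{BFGOWW}. Our contribution concerns the points at which the Hessian degenerates, where one expects a Newton field to be singular. We are not aware of an earlier Lipschitz estimate there.

We borrow three tools: the boundedness of weighted least squares solutions~\cite{BT,Stewart}, the truncation property of noncommutative Dirichlet forms~\cite{AHK}, and an inequality of Kahan for matrices with real spectrum~\cite{Kahan}.

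\subsection{Linear systems theory}
The analogy between the DLN and linear systems is a theme of~\cite{LM}, and our estimates respect it. A complex linear system $(A,B,C)$ of order $n$ transforms to $(MAM^{-1},MB,CM^{-1})$ under $M\in GL(n;\C)$. The points of least Frobenius norm in the closure of its orbit form a single $U_n$-orbit~\cite{KN}. Following Helmke~\cite{Helmke}, we call them its \emph{norm balanced realizations}. Distances below are taken modulo $U_n$, as in~\eqref{eq:dist}.

\begin{corollary}\label{cor:systems}
Let $v,v'$ be systems of order $n$ with norms at most $r$, and let $v_\infty,v_\infty'$ be norm balanced realizations of them. Then
\begin{equation}
\dist(v_\infty,v_\infty')\leq\bigl(1+\sqrt{n+2}\bigr)\,(2r)^{\frac{n}{n+1}}\,\|v-v'\|^{\frac1{n+1}}.
\end{equation}
The exponent $1/(n+1)$ cannot be increased.
\end{corollary}

Neither controllability nor observability is assumed, and the bound does not depend on the number of inputs or outputs.

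\subsection{Organization of the paper}
Section~\ref{sec:reg} proves Theorem~\ref{thm:unstable} by a computation with $2\times2$ matrices. Section~\ref{sec:newton} treats the Newton flow of a general linear action and deduces Theorem~\ref{thm:newton} and Corollary~\ref{cor:systems}. The lower bounds are proved in Section~\ref{sec:lower}. Section~\ref{sec:discussion} returns to training dynamics.

\section{The regularizing flow near low rank}\label{sec:reg}
We find two smooth components of a singular fiber that cross. The gradient flow on one preserves their intersection, while the flow on the other leaves it. Full-rank networks near the intersection can follow either flow.

\subsection{$\orbit_X$ is a $\KK$-orbit}
The following normal form is standard. We include the argument because we need it at every rank.

\begin{lemma}\label{le:normal}
A balanced network has the form $W_k=Q_k\Lambda Q_{k-1}^*$, where $Q_0,\ldots,Q_N$ are unitary and $\Lambda\geq0$ is diagonal. For every $X$, the set $\orbit_X$ is a single $\KK$-orbit.
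\end{lemma}
\begin{proof}
Begin with an SVD $W_1=Q_1\Lambda Q_0^*$. If $W_k=Q_k\Lambda Q_{k-1}^*$ and $G_k=0$, then $(W_{k+1}Q_k)^*(W_{k+1}Q_k)=\Lambda^2$, and the polar decomposition gives $W_{k+1}Q_k=Q_{k+1}\Lambda$. Acting by $A_k=Q_0Q_k^*$ takes $\ww$ to $(X(S^+)^{N-1},S,\ldots,S)$, where $S=(X^*X)^{1/2N}$ and $S^+$ is its pseudoinverse. This network depends only on $X$, and it lies in $\orbit_X$ for every $X$.
\end{proof}

\subsection{Reduction to width two}\label{subsec:reduction}
The flow $\Psi_t$ commutes with dilations, with complex conjugation, and with the isometries $W_k\mapsto Q_kW_kQ_{k-1}^*$ for unitary $Q_0,\ldots,Q_N$, since these maps permute the fibers. It therefore preserves real networks and block diagonal networks, which are fixed sets of such isometries. On a fixed set it is the gradient flow of the restricted norm. Hence real networks follow the real regularizing flow, and diagonal blocks evolve independently.

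By Lemma~\ref{le:normal} and a dilation, we may assume in Theorem~\ref{thm:unstable} that every layer of $\overline{\ww}$ equals $E\oplus\Lambda'$, where $E=\diag(1,0)$ and $\Lambda'\geq0$ is diagonal. We replace $\Lambda'$ by a nearby positive diagonal matrix. This block is balanced, so it does not move.

We will separate the two sequences by the function $|\det W_2|$, which is $\KK$-invariant and Lipschitz on bounded sets. The second block only multiplies it by a positive constant. It thus suffices to consider real matrices, $d=2$ and $\overline{\ww}=(E,\ldots,E)$.

\subsection{Differential geometry of $\fiber_E$}
Write
\[
W_k=\begin{pmatrix}\alpha_k&\beta_k\\ \gamma_k&\delta_k\end{pmatrix},\qquad \Delta_k=\det W_k.
\]
At $\overline{\ww}$ the differentials
\[
dX_{11}=\sum_k d\alpha_k,\quad dX_{12}=d\beta_1,\quad dX_{21}=d\gamma_N,\quad d\Delta_k=d\delta_k\quad(1\leq k\leq N)
\]
are linearly independent. In a small ball about $\overline{\ww}$, the set $Z=\{X_{11}=1,\ X_{12}=X_{21}=0\}$ is therefore a manifold on which $\Delta_1,\ldots,\Delta_N$ form part of a coordinate system. On $Z$ we have $X=\diag(1,\Delta_1\cdots\Delta_N)$. So $\fiber_E$ is locally the union of the smooth \emph{branches}
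\[
\branch_j=Z\cap\{\Delta_j=0\},\qquad 1\leq j\leq N.
\]
If $W_1$ is singular and $X=E$, then $\ker W_1=\ker E$. Thus, within the ball,
\begin{equation}\label{eq:B1}
\branch_1=\{W_1e_2=0,\ Xe_1=e_1\}.
\end{equation}

Let $\Psi^j$ be the downward gradient flow of $\frac12\|\ww\|^2$ on $\branch_j$. It is smooth, and $\overline{\ww}$ is an equilibrium because $\overline{\ww}=\nabla X_{11}(\overline{\ww})$ is normal to $Z$.

Let $\mathcal{R}\supset\Omega$ be the open set of networks with at most one singular layer. By varying that layer, or any layer if none is singular, we see that $X$ is a submersion on $\mathcal{R}$. The projection of $-\ww$ onto $\ker dX$ is then smooth on $\mathcal{R}$, and it extends $\Psi$ to a local flow there. A trajectory of $\Psi^j$ that stays in $\mathcal{R}$ is a trajectory of this extension, since $\branch_j\cap\mathcal{R}$ is open in $\fiber_E$.

\subsection{The flows on two branches}
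For small $\eta>0$ define $\ww^\circ\in\branch_1\cap\branch_2$ by
\begin{equation}
W_1^\circ=\begin{pmatrix}1&0\\ \eta&0\end{pmatrix},\quad W_2^\circ=E,\quad W_3^\circ=\begin{pmatrix}1&\eta\\0&\eta\end{pmatrix},\quad W_k^\circ=\begin{pmatrix}1&0\\0&\eta\end{pmatrix}\ (k\geq4).
\end{equation}
Fix $T>0$. Since $\overline{\ww}$ is an equilibrium, the trajectories $\Psi^1_s\ww^\circ$ and $\Psi^2_s\ww^\circ$ exist for $0\leq s\leq T$ when $\eta$ is small, and they stay within $O(\eta)$ of $\overline{\ww}$. The error terms below are uniform on this interval.

\begin{lemma}\label{le:others}
For small $\eta$ and $k\geq3$, we have $\Delta_k>0$ along both trajectories.
\end{lemma}
\begin{proof}
On $\branch_j$ the flow is
\[
\dot{\ww}=-\ww+\lambda_1\nabla X_{11}+\lambda_2\nabla X_{12}+\lambda_3\nabla X_{21}+\lambda_4\nabla\Delta_j,
\]
with smooth multipliers equal to $(1,0,0,0)+O(\eta)$. The derivative
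\[
\partial X_{il}/\partial\delta_k=(W_N\cdots W_{k+1})_{i2}\,(W_{k-1}\cdots W_1)_{2l}
\]
is $O(\eta^2)$ for $il=11$, and $O(\eta)$ for $il=12$ and $il=21$. Hence $\dot\delta_k=-\delta_k+O(\eta^2)$ when $k\neq j$. For $k\geq 3$ it follows that $\Delta_k=\delta_k+O(\eta^2)=\eta e^{-s}+O(\eta^2)$.
\end{proof}

\begin{lemma}\label{le:stay}
The flow $\Psi^2$ preserves $\branch_2\cap\branch_1$ and $\branch_2\setminus\branch_1$.
\end{lemma}
\begin{proof}
The linear isometry $W_1\mapsto W_1\diag(1,-1)$ preserves $\branch_2$, so it commutes with $\Psi^2$. By~\eqref{eq:B1}, its fixed set in $\branch_2$ is $\branch_2\cap\branch_1$.
\end{proof}

\begin{lemma}\label{le:leave}
For small $\eta$, we have $\Delta_2(\Psi^1_s\ww^\circ)>0$ for $0<s\leq T$.
\end{lemma}
\begin{proof}
We use~\eqref{eq:B1}, with a multiplier $\lambda\in\R^2$ for the constraint $Xe_1=e_1$. Set $x_k=W_k\cdots W_1e_1$ and $z_k=(W_N\cdots W_{k+1})^T\lambda$. The flow is
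\begin{equation}\label{eq:flowB1}
\dot x_1=-x_1+z_1,\qquad \dot W_k=-W_k+z_kx_{k-1}^T\quad(k\geq2).
\end{equation}
All the vectors $\lambda$, $x_k$, $z_k$ equal $e_1+O(\eta)$. Up to $O(\eta^2)$, the second components of $x_1$, $x_2$, $z_1$, $z_2$ are $\gamma_1$, $\gamma_2$, $\beta_2$, $\beta_3$ respectively. Here we have used $N\geq3$. Thus, up to $O(\eta^2)$,
\[
\dot\gamma_1=\beta_2-\gamma_1,\quad \dot\beta_2=\gamma_1-\beta_2,\quad \dot\gamma_2=\beta_3-\gamma_2,\quad \dot\beta_3=\gamma_2-\beta_3.
\]
The initial conditions give
\begin{equation}\label{eq:linear}
\gamma_1-\beta_2=\eta e^{-2s}+O(\eta^2),\qquad \beta_3-\gamma_2=\eta e^{-2s}+O(\eta^2).
\end{equation}
Jacobi's formula and~\eqref{eq:flowB1} yield $\dot\Delta_2=-2\Delta_2+x_1^T\adj(W_2)z_2$. We substitute the identity
\[
\adj(W_2)=\frac{\Delta_2}{\alpha_2}\,e_1e_1^T+\frac1{\alpha_2}\begin{pmatrix}-\beta_2\\ \alpha_2\end{pmatrix}\begin{pmatrix}-\gamma_2&\alpha_2\end{pmatrix}.
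\]
The products $x_1\cdot(-\beta_2,\alpha_2)$ and $(-\gamma_2,\alpha_2)\cdot z_2$ agree with the two quantities in~\eqref{eq:linear} up to $O(\eta^2)$. Therefore
\begin{equation}
\dot\Delta_2=\bigl(-1+O(\eta)\bigr)\Delta_2+\bigl(\eta^2e^{-4s}+O(\eta^3)\bigr).
\end{equation}
The forcing term is positive on $[0,T]$ when $\eta$ is small, and $\Delta_2(0)=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unstable}]
Take $T=t+1$, and fix $\eta$ so small that the lemmas apply and $\ww^\circ$ lies in the interior of the given neighborhood. Let $\uu^n=\Psi^1_{1/n}\ww^\circ$, and choose $\widetilde{\uu}^n\in\branch_2\setminus\branch_1$ converging to $\ww^\circ$.

By Lemmas~\ref{le:others} and~\ref{le:leave}, the $\Psi^1$-trajectory of $\uu^n$ stays in $\mathcal{R}$ on $[0,t]$. By Lemmas~\ref{le:others} and~\ref{le:stay} and the continuity of $\Psi^2$, so does the $\Psi^2$-trajectory of $\widetilde{\uu}^n$ when $n$ is large. The extension of $\Psi_t$ is therefore defined and continuous near both points, and
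\[
\Delta_2(\Psi_t\uu^n)\to\Delta_2(\Psi^1_t\ww^\circ)>0,\qquad \Delta_2(\Psi_t\widetilde{\uu}^n)=0.
\]
The map $X$ is open on $\mathcal{R}$ and takes the value $E$ at both points. We may thus choose an invertible $X_n$ and networks $\ww^n,\widetilde{\ww}^n\in\fiber_{X_n}$ that are within $1/n$ of $\uu^n$ and $\widetilde{\uu}^n$ respectively, both before and after applying $\Psi_t$. These sequences converge to $\ww^\circ$, while the values of $|\det W_2|$ on their images have different limits. Discarding finitely many terms completes the proof.
\end{proof}

\section{The Newton flow and the Kempf-Ness theory}\label{sec:newton}
\subsection{The Newton flow: abstract structure}
Let a Lie group $\GG$ act linearly on a finite-dimensional real Euclidean space $V$, and let $\KK\subset\GG$ be a compact subgroup that acts by isometries. Denote by $\fk\subset\fg$ the images of their Lie algebras in $\mathrm{End}(V)$, and by $\fp$ the self-adjoint elements of $\fg$. We assume
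\[
\fg=\fk\oplus\fp,\qquad m:=\dim\fg\geq1.
\]
This covers the real and complex reductive actions of the Kempf-Ness theory. It implies that $\fg$ is closed under adjoints, that $[\fp,\fp]\subset\fk$, and that $\fp$ is invariant under conjugation by $\KK$.

Define $\dist$ as in~\eqref{eq:dist}. The moment map and its norm are
\[
\mu(v)(a)=\langle av,v\rangle\quad(a\in\fp),\qquad |\mu(v)|=\max_{a\in\fp,\ \|a\|_{\op}\leq1}\mu(v)(a)\leq\|v\|^2.
\]
Let $P_v$ be the orthogonal projection onto $\fp v$, and set
\begin{equation}
F(v)=-P_vv,\qquad R(v)=v-P_vv.
\end{equation}
Both maps are $\KK$-equivariant. For $a\in\fp$ we have
\[
\tfrac12\|e^av\|^2=\tfrac12\|v\|^2+\langle av,v\rangle+\|av\|^2+O(\|a\|_{\op}^3),
\]
so $F(v)$ is twice the Newton step for the Kempf-Ness function. Note that $P_v$ itself is discontinuous wherever the dimension of $\fp v$ drops.

\begin{defn}
An operator $h\in I-\fp$ is \emph{harmonic at $v$} if $hv\perp\fp v$. Equivalently, $h$ minimizes $\|hv\|$ over $I-\fp$, or again $hv=R(v)$. A number $\nu\geq1$ is \emph{admissible} if every $v\in V$ has a harmonic operator with $\|h\|_{\op}\leq\nu$.
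\end{defn}

\begin{theorem}\label{thm:general}
An admissible $\nu$ exists. For any admissible $\nu$, the field $F$ is Lipschitz on $V$ with constant at most $\nu(4+\log_2m)$, and its flow $\Phi_t$ has the following properties for $t\geq0$.
\begin{enumerate}
\item[(i)] $\Phi_tv\in\GG\cdot v$ and $\mu(\Phi_tv)=e^{-2t}\mu(v)$.
\item[(ii)] $\dist(\Phi_tv,\Phi_tv')\leq e^{(\nu-1)t}\dist(v,v')$.
\item[(iii)] The limit $\Phi_\infty v$ exists, and $\|\Phi_tv-\Phi_\infty v\|\leq e^{-t}\sqrt{(\nu+1)|\mu(v)|}$.
\item[(iv)] If $\|v\|,\|v'\|\leq r$, then
\[
\dist(\Phi_\infty v,\Phi_\infty v')\leq\bigl(1+\sqrt{\nu+1}\bigr)(2r)^{1-1/\nu}\dist(v,v')^{1/\nu}.
\]
\end{enumerate}
\end{theorem}

\subsection{Harmonic operators}
\begin{lemma}\label{le:bounded}
An admissible $\nu$ exists, and $R$ is continuous on $V$.
\end{lemma}
\begin{proof}
We may assume $\fp\neq0$. Let $\fa$ be a maximal abelian subspace of $\fp$. We recall why every $b\in\fp$ is $\KK$-conjugate to an element of $\fa$. Choose $a_0\in\fa$ whose eigenspaces are the joint eigenspaces of $\fa$, and let $b'$ maximize $\Tr(b'a_0)$ among the conjugates of $b$. Then $[b',a_0]\in\fk$ is orthogonal to $\fk$, so it vanishes. Thus $b'$ commutes with $\fa$, and $b'\in\fa$.

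Given $v$, write $P_vv=bv$ with $b\in\fp$. After moving $v$ by $\KK$ we may assume $b\in\fa$. Then $I-a$ is harmonic at $v$ for every $a\in\fa$ that minimizes
\begin{equation}\label{eq:ls}
\|v-av\|^2=\sum_iv_i^2\,\bigl(1-\omega_i(a)\bigr)^2.
\end{equation}
Here the $v_i$ are coordinates in a fixed orthonormal eigenbasis of $\fa$, and the weights $\omega_i$ span $\fa^*$.

For each set $J$ such that $(\omega_i)_{i\in J}$ is a basis of $\fa^*$, let $a_J$ solve $\omega_i(a_J)=1$ for all $i\in J$. If no $v_i$ vanishes, Cramer's rule and the Cauchy-Binet formula show that the minimizer of~\eqref{eq:ls} is the average of the $a_J$ with weights proportional to $\det((\omega_i)_{i\in J})^2\prod_{i\in J}v_i^2$; see~\cite{BT}. Passing to limits, the convex hull of the finitely many $a_J$ contains a minimizer of~\eqref{eq:ls} for every $v$. This gives an admissible $\nu$.

Now let $v_n\to v$, and let $h_n$ be harmonic at $v_n$ with $\|h_n\|_{\op}\leq\nu$. Every limit point of $(h_n)$ is harmonic at $v$. Hence $R(v_n)=h_nv_n\to R(v)$.
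\end{proof}

The key estimate uses the following theorem of Kahan~\cite{Kahan}: if an $n\times n$ complex matrix $Y$ has real spectrum, then
\begin{equation}\label{eq:kahan}
\|Y-Y^*\|_{\op}\leq(\log_2n+0.038)\,\|Y+Y^*\|_{\op}.
\end{equation}

\begin{lemma}\label{le:commutator}
If $h$ is harmonic at $v$ and $a\in\fp$, then
\begin{equation}
\|[h,a]v\|\leq(2+\log_2m)\,\|h\|_{\op}\,\|av\|.
\end{equation}
\end{lemma}
\begin{proof}
The map $Tc=[h,c]$ preserves $\fg$. It is self-adjoint for the trace inner product, so its spectrum is real. Consider a second, positive semidefinite, form on $\fg$:
\[
\mathcal{E}(c,c')=\langle cv,c'v\rangle+\langle c^*v,(c')^*v\rangle.
\]
Since $(Tc)^*=-T(c^*)$, we have
\begin{equation}
\mathcal{E}(Tc,c)=\langle hcv,cv\rangle-\langle hc^*v,c^*v\rangle+\langle hv,[c,c^*]v\rangle.
\end{equation}
The last term vanishes because $[c,c^*]\in\fp$ and $h$ is harmonic. Hence
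\begin{equation}\label{eq:realpart}
|\mathcal{E}(Tc,c)|\leq\|h\|_{\op}\,\mathcal{E}(c,c).
\end{equation}

Let $c_0$ lie in the null space of $\mathcal{E}$. Applying~\eqref{eq:realpart} to $c+sc_0$ and letting $s\to\infty$ gives $\mathcal{E}(Tc_0,c)=0$ for all $c$. So $T$ preserves the null space and induces an operator $Y$ on the quotient, on which $\mathcal{E}$ is an inner product. We may assume the quotient is nonzero.

The spectrum of $Y$ is real, and~\eqref{eq:realpart} says that $\|Y+Y^*\|_{\op}\leq2\|h\|_{\op}$, where the adjoint and norm of $Y$ refer to $\mathcal{E}$. By~\eqref{eq:kahan}, $\|Y\|_{\op}\leq(2+\log_2m)\|h\|_{\op}$. Finally, $\mathcal{E}(a,a)=2\|av\|^2$ and $\mathcal{E}(Ta,Ta)=2\|[h,a]v\|^2$.
\end{proof}

\subsection{The linearized flow}
Let $\Vreg$ be the set on which $\dim\fp v$ is maximal. The maps $P_v$ and $R$ are smooth there. The complement of $\Vreg$ is a proper algebraic subset of $V$. Thus $\Vreg$ is open and dense, and a segment with an endpoint in $\Vreg$ has only finitely many points outside it.

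\begin{lemma}\label{le:derivative}
Let $h$ be harmonic at $v\in\Vreg$. Let $u,w\in V$, and write $P_vw=av$ with $a\in\fp$. Then
\begin{equation}\label{eq:derivative}
\langle dR(v)u,w\rangle=\langle hu,(I-2P_v)w\rangle+\langle u,[h,a]v\rangle.
\end{equation}
\end{lemma}
\begin{proof}
Hold $h$ fixed and set $f(y)=R(y)-hy$. Then $f(y)=P_yf(y)$ for all $y$, and $f(v)=0$. Differentiating at $v$ shows that $dR(v)u-hu\in\fp v$. Therefore
\[
\langle dR(v)u,(I-P_v)w\rangle=\langle hu,(I-P_v)w\rangle.
\]
Next we differentiate the identity $\langle R(y),ay\rangle=0$ at $v$, and find
\[
\langle dR(v)u,P_vw\rangle=-\langle hv,au\rangle=-\langle u,ahv\rangle=-\langle hu,P_vw\rangle+\langle u,[h,a]v\rangle.
\]
The sum of these two equations is~\eqref{eq:derivative}.
\end{proof}

The operator $I-2P_v$ is a reflection, and $[h,a]v$ is tangent to the $\KK$-orbit of $v$. This is why the logarithm disappears when distances are measured modulo $\KK$.

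\begin{proof}[Proof of Theorem~\ref{thm:general}]
Lemmas~\ref{le:commutator} and~\ref{le:derivative} give $\|dR(v)\|_{\op}\leq\nu(3+\log_2m)$ on $\Vreg$. Since $R$ is continuous, we may integrate this bound along any segment with an endpoint in $\Vreg$, and then use density. As $F(v)=R(v)-v$, the Lipschitz bound follows. The flow therefore exists for all time, is unique, and commutes with $\KK$. Write $v_t=\Phi_tv$.

\emph{(i)} For $a\in\fp$,
\[
\frac{d}{dt}\langle av_t,v_t\rangle=-2\langle av_t,P_{v_t}v_t\rangle=-2\langle av_t,v_t\rangle.
\]
Let $b(t)\in\fp$ be the solution of $b(t)v_t=P_{v_t}v_t$ with least Frobenius norm. It is measurable, and it is bounded by Lemma~\ref{le:bounded}. The curve $v_t$ solves the linear equation $\dot v_t=-b(t)v_t$, whose fundamental solution lies in the image of $\GG$.

\emph{(ii)} We claim that for all $v,v'$ there is $k\in\KK$ such that $u=v-kv'$ satisfies
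\begin{equation}\label{eq:onesided}
\|u\|=\dist(v,v'),\qquad \langle F(v)-F(kv'),u\rangle\leq(\nu-1)\|u\|^2.
\end{equation}
By continuity and the compactness of $\KK$, it suffices to consider $v\in\Vreg$. Choose $k$ to minimize $\|u\|$. Then $\langle v,\xi kv'\rangle=0$ for all $\xi\in\fk$. Since $\xi$ is skew, $u$ is orthogonal to both $\xi v$ and $\xi kv'$. Hence $u\perp\fk y$ for every $y$ on the segment from $kv'$ to $v$.

At a point $y\in\Vreg$ of this segment, take a harmonic $h$ with $\|h\|_{\op}\leq\nu$ and apply~\eqref{eq:derivative} with $w=u$. The last term vanishes because $[h,a]\in\fk$, so
\[
\langle dR(y)u,u\rangle=\langle hu,(I-2P_y)u\rangle\leq\nu\|u\|^2.
\]
Integration along the segment proves~\eqref{eq:onesided}.

Now let $\varphi(t)=\dist(v_t,v'_t)^2$, and choose $k$ as in~\eqref{eq:onesided} for the pair $v_t,v_t'$. Then $\varphi(t+s)\leq\|\Phi_sv_t-\Phi_s(kv'_t)\|^2$, with equality at $s=0$. The upper right Dini derivative of the continuous function $\varphi$ is therefore at most $2(\nu-1)\varphi$, and (ii) follows.

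\emph{(iii)} Let $h_t$ be harmonic at $v_t$ with $\|h_t\|_{\op}\leq\nu$. By (i),
\[
\|\dot v_t\|^2=\langle P_{v_t}v_t,v_t\rangle=\mu(v_t)(I-h_t)\leq(\nu+1)\,e^{-2t}|\mu(v)|.
\]
We take square roots and integrate from $t$ to $\infty$.

\emph{(iv)} Let $\delta=\dist(v,v')\leq2r$. We may assume $\delta>0$. By (ii) and (iii), the distance between the limits is at most $e^{(\nu-1)t}\delta+2r\sqrt{\nu+1}\,e^{-t}$ for every $t\geq0$. Choose $e^{-t}=(\delta/2r)^{1/\nu}$.
\end{proof}

\subsection{Application to the DLN}
\begin{proof}[Proof of Theorem~\ref{thm:newton}]
For Hermitian matrices $\mathbf{c}=(c_N,\ldots,c_0)$, define a self-adjoint operator on $V=\Md^N$ by
\[
(\rho(\mathbf{c})\ww)_k=c_kW_k-W_kc_{k-1}.
\]
The space $\fp$ consists of the $\rho(\mathbf{c})$ with $c_0=c_N=0$, and for these $\mu(\ww)(\rho(\mathbf{c}))=\sum_k\Tr(c_kG_k)$. Also $m\leq2Nd^2$. By Theorem~\ref{thm:general}, we need only show that $\nu=N$ is admissible.

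The choice $c_k=kI$ gives the identity operator. Hence
\[
I-\fp=\{\rho(\mathbf{c}):c_0=0,\ c_N=NI\}.
\]
Let $\mathbf{c}$ minimize $\|\rho(\mathbf{c})\ww\|$ under these boundary conditions. Choose an orthonormal eigenbasis for each $c_k$, with eigenvalues $\tau_{k,i}$. In these bases $\rho(\mathbf{c})$ multiplies the entry $(W_k)_{ij}$ by $\tau_{k,i}-\tau_{k-1,j}$.

Replace each eigenvalue by the nearest point of $[0,N]$. This preserves the boundary conditions and does not increase the modulus of any multiplier. The new operator is thus again a minimizer, and its norm is at most $N$.
\end{proof}

\begin{remark}\label{rem:two}
The conditions $N\geq3$ and $d\geq2$ in Theorem~\ref{thm:unstable} are necessary. If $d=1$, then $\fk\ww$ is orthogonal to both $\ww$ and $\fp\ww$, so the regularizing flow is the Newton flow.

If $N=2$, let $U(d,d)$, or $O(d,d)$ in the real case, act on the $d\times2d$ matrix $(W_1\ \ W_2^*)$ from the right. The self-adjoint part $\fp'$ of this action moves $(W_2,W_1)$ in the directions $(YW_1^*,W_2^*Y)$, $Y\in\Md$. These form the normal space of the fiber. The regularizing field is therefore $-R$ for this second action, and it is globally Lipschitz by Theorem~\ref{thm:general}.
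\end{remark}

\subsection{Application to linear systems}
\begin{proof}[Proof of Corollary~\ref{cor:systems}]
We use the Kempf-Ness theorem in the following form: for a linear algebraic action of a complex reductive group, the closure of an orbit meets $\mu^{-1}(0)$ in a single $\KK$-orbit, which consists of its points of least norm~\cite{KN,Acuaviva}. Thus $\Phi_\infty v$ is a norm balanced realization of $v$. By Theorem~\ref{thm:general}(iv), the estimate follows once we show that $\nu=n+1$ is admissible.

Let the Hermitian matrix $b$ minimize
\[
\|A-[b,A]\|^2+\|B-bB\|^2+\|C+Cb\|^2.
\]
Let $\tau_1,\ldots,\tau_n$ be its eigenvalues, and put $\tau_0=0$. In an eigenbasis of $b$, the associated harmonic operator multiplies each entry of $(A,B,C)$ by a number $1-(\tau_i-\tau_j)$ with $0\leq i,j\leq n$.

Suppose that two consecutive points of $\{\tau_0,\ldots,\tau_n\}$ are more than $1$ apart. Shrink this gap to length $1$ by translating the points on the side that does not contain $\tau_0$. Each difference across the gap moves towards zero and keeps modulus at least $1$, so no $|1-(\tau_i-\tau_j)|$ increases. Repeating this step gives a minimizer in which all gaps are at most $1$. Then $|\tau_i-\tau_j|\leq n$, and the harmonic operator has norm at most $n+1$.

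For sharpness, let $A$ be the nilpotent shift $e_i\mapsto e_{i+1}$, and let $B=\varepsilon e_1$, $C=e_n^*$. When $\varepsilon=0$, the matrix $M=\diag(s^{-n},\ldots,s^{-1})$ multiplies the system by $s$, so its norm balanced realization is $0$. When $\varepsilon>0$, the invariant $CA^{n-1}B$ equals $\varepsilon$, so every point in the closure of the orbit has norm at least $\varepsilon^{1/(n+1)}$.
\end{proof}

\begin{remark}
Omitting $\tau_0$, the same proof shows that $\nu=n$ is admissible for the simultaneous conjugation of any number of $n\times n$ matrices. The minimal canonical form of a matrix product state~\cite{Acuaviva} is therefore locally H\"older continuous modulo $U_n$, with exponent $1/n$. For a single matrix this is Ostrowski's exponent for the perturbation of eigenvalues~\cite[Chapter VIII]{Bhatia}.
\end{remark}

\section{Lower bounds}\label{sec:lower}
In this section $\Phi$ is an arbitrary map and $\theta=e^{-t}<1$. The constants $C_i$ depend only on $N$ and $d$.

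\subsection{The sensitivity of a balancing map}
We test $\Phi$ on the networks
\[
\ww^\varepsilon=(I,\ldots,I,\varepsilon I),\qquad 0<\varepsilon<1.
\]
They have $X=\varepsilon I$ and $G_1=(\varepsilon^2-1)I$, and their other moments vanish. Balancing shrinks the $N-1$ large layers, and the one small layer must compensate for all of them.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Let $\uu=\Phi(\ww^\varepsilon)$ and $g=\theta^2(1-\varepsilon^2)$. By~\eqref{eq:law}, $U_2^*U_2=U_1U_1^*+gI$, and $U_{k+1}^*U_{k+1}=U_kU_k^*$ for $k\geq2$. Hence
\[
\varepsilon^2I=X^*X=U_1^*(U_2^*U_2)^{N-1}U_1=U_1^*U_1\,(U_1^*U_1+gI)^{N-1}.
\]
Every singular value of $U_1$ thus equals the positive root $\sigma(\varepsilon)$ of $\sigma^2(\sigma^2+g)^{N-1}=\varepsilon^2$. This root satisfies $\sigma(\varepsilon)/\varepsilon\to\theta^{1-N}$ as $\varepsilon\to0$. The norm of the first layer is $\KK$-invariant, so
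\[
L(\Phi)\geq\frac{\sqrt d\,\bigl(\sigma(2\varepsilon)-\sigma(\varepsilon)\bigr)}{\|\ww^{2\varepsilon}-\ww^\varepsilon\|}=\frac{\sigma(2\varepsilon)-\sigma(\varepsilon)}{\varepsilon}\longrightarrow e^{(N-1)t}.\qedhere
\]
\end{proof}

For the remaining parts we use Theorem~\ref{thm:general}(iii) at time zero. Since $\mu$ is a linear function of $\bfG$, it gives
\begin{equation}\label{eq:error}
\dist(\ww,\orbit_{X(\ww)})\leq C_0\|\bfG(\ww)\|^{1/2},\qquad \ww\in\Md^N.
\end{equation}
The left side is also the Euclidean distance to $\orbit_{X(\ww)}$, because this set is $\KK$-invariant.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
We may assume $L=L(\Phi)<\infty$. The networks $\uu^\varepsilon=\Phi(\ww^\varepsilon)$ are then bounded. Let $\uu^0$ be a limit point as $\varepsilon\to0$. It satisfies
\[
X(\uu^0)=0,\qquad\|\bfG(\uu^0)\|\leq\theta^2\sqrt d,\qquad\dist(\uu^\varepsilon,\uu^0)\leq L\varepsilon\sqrt d.
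\]
Since $\orbit_0=\{0\}$, equation~\eqref{eq:error} gives $\|\uu^0\|\leq C_1\theta$. The map $X$ is $\KK$-invariant, and its Lipschitz constant on the ball of radius $r$ is at most $Nr^{N-1}$. Therefore
\[
\varepsilon\sqrt d=\|X(\uu^\varepsilon)-X(\uu^0)\|\leq N\bigl(C_1\theta+L\varepsilon\sqrt d\bigr)^{N-1}L\varepsilon\sqrt d.
\]
Dividing by $\varepsilon\sqrt d$ and letting $\varepsilon\to0$ yields $L\geq N^{-1}(C_1\theta)^{1-N}$.
\end{proof}

\subsection{The failure of differentiability}
The idea is that $\Phi$ must contract certain directions but cannot contract their sum. No linear map behaves in this way.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(c)]
By Lemma~\ref{le:normal}, $\orbit_X$ is a compact manifold, and by~\eqref{eq:weak}, $\Phi$ maps it into itself. Suppose that $\Phi$ is differentiable at every point of $\orbit_X$. Then each iterate $\Phi^n$ is defined near $\orbit_X$ and is differentiable at its points.

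Fix $\ww\in\orbit_X$, and let $D_n$ be the derivative of $\Phi^n$ at $\ww$ followed by the orthogonal projection onto the normal space of $\orbit_X$ at $\Phi^n(\ww)$. For every direction $\mathbf{v}$,
\begin{equation}\label{eq:normalpart}
\dist\bigl(\Phi^n(\ww+s\mathbf{v}),\orbit_X\bigr)=s\|D_n\mathbf{v}\|+o(s),\qquad s\downarrow0.
\end{equation}

Write $W_k=Q_k\Lambda Q_{k-1}^*$, and let $\Pi\neq0$ be the orthogonal projection onto $\ker\Lambda$. Let $\mathbf{v}^j$ have $j$-th layer $Q_j\Pi Q_{j-1}^*$ and all other layers zero. The network $\ww+s\mathbf{v}^j$ lies in $\fiber_X$, and its moments have norm at most $s^2\sqrt{2d}$. Equations~\eqref{eq:weak}, \eqref{eq:error} and~\eqref{eq:normalpart} then give $\|D_n\mathbf{v}^j\|\leq C_2\theta^n$. By linearity, $\mathbf{v}=\sum_j\mathbf{v}^j$ satisfies $\|D_n\mathbf{v}\|\leq NC_2\theta^n$.

On the other hand, $\ww+s\mathbf{v}$ is balanced. By~\eqref{eq:weak} and Lemma~\ref{le:normal}, its image under $\Phi^n$ lies in the same $\KK$-orbit. For small $s$, the least singular value of the first layer is $s$ on this orbit and $0$ on $\orbit_X$. Hence~\eqref{eq:normalpart} gives $\|D_n\mathbf{v}\|\geq1$. The two bounds contradict each other for large $n$.
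\end{proof}

\section{Discussion: splitting the training dynamics}\label{sec:discussion}
\subsection{Regularization and learning}
Training with a smooth loss $\ell$ and weight decay $\kappa>0$ is modeled by
\begin{equation}\label{eq:training}
\dot{\ww}=-\nabla_{\ww}\,\ell(X(\ww))-\kappa\ww.
\end{equation}
Lindsey and Menon propose to analyze~\eqref{eq:training} through its components tangent and normal to the fibers. Although~\eqref{eq:training} is smooth, Theorem~\ref{thm:unstable} shows that for $N\geq3$ these components obey no Lipschitz bound near a nonzero balanced network of low rank. The singularity belongs to the orthogonal splitting and not to the training dynamics.

Theorem~\ref{thm:newton} provides another splitting,
\begin{equation}
\dot{\ww}=\kappa F(\ww)-\bigl(\nabla_{\ww}\,\ell(X(\ww))+\kappa R(\ww)\bigr).
\end{equation}
The first term conserves $X$ and scales $\bfG$. The second conserves $\bfG$, since it is orthogonal to $\fp\ww$. Both are locally Lipschitz on the whole parameter space. By Theorem~\ref{thm:lower}(c), no splitting with these properties is $C^1$.

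\subsection{Conclusion}
A uniform rate of balancing can be had at every rank, and its cost in sensitivity is $e^{(N-1)t}$. We leave two finer questions open. First, Theorem~\ref{thm:lower}(a) shows that any vector field whose flow obeys the scaling law has Euclidean Lipschitz constant at least $N-1$, while Theorem~\ref{thm:newton} gives $O(N\log(Nd))$. We do not know whether the logarithm is needed. Second, our lower bound compares networks on different fibers, and we have not determined the best constant for pairs on a common fiber.

\begin{thebibliography}{99}

\bibitem{Acuaviva} A.~Acuaviva, V.~Makam, H.~Nieuwboer, D.~P\'erez-Garc\'ia, F.~Sittner, M.~Walter, and F.~Witteveen, \emph{The minimal canonical form of a tensor network}, arXiv:2209.14358 (2022).

\bibitem{AHK} S.~Albeverio and R.~H{\o}egh-Krohn, \emph{Dirichlet forms and Markov semigroups on $C^*$-algebras}, Comm. Math. Phys., 56 (1977), pp.~173--187.

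\bibitem{ACH} S.~Arora, N.~Cohen, and E.~Hazan, \emph{On the optimization of deep networks: implicit acceleration by overparameterization}, in Proc. ICML, 2018.

\bibitem{BT} A.~Ben-Tal and M.~Teboulle, \emph{A geometric property of the least squares solution of linear equations}, Linear Algebra Appl., 139 (1990), pp.~165--170.

\bibitem{Bhatia} R.~Bhatia, \emph{Matrix Analysis}, Springer, 1997.

\bibitem{BFGOWW} P.~B\"urgisser, C.~Franks, A.~Garg, R.~Oliveira, M.~Walter, and A.~Wigderson, \emph{Towards a theory of non-commutative optimization: geodesic first and second order methods for moment maps and polytopes}, in Proc. FOCS, 2019.

\bibitem{Helmke} U.~Helmke, \emph{Balanced realizations for linear systems: a variational approach}, SIAM J. Control Optim., 31 (1993), pp.~1--15.

\bibitem{Kahan} W.~Kahan, \emph{Every $n\times n$ matrix $Z$ with real spectrum satisfies $\|Z-Z^*\|\leq\|Z+Z^*\|(\log_2n+0.038)$}, Proc. Amer. Math. Soc., 39 (1973), pp.~235--241.

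\bibitem{KN} G.~Kempf and L.~Ness, \emph{The length of vectors in representation spaces}, in Algebraic Geometry (Copenhagen, 1978), Lecture Notes in Math. 732, Springer, 1979, pp.~233--243.

\bibitem{Lerman} E.~Lerman, \emph{Gradient flow of the norm squared of a moment map}, Enseign. Math., 51 (2005), pp.~117--127.

\bibitem{LM} K.~Lindsey and G.~Menon, \emph{Regularization implies balancedness in the deep linear network}, arXiv:2511.01137 (2025).

\bibitem{Neeman} A.~Neeman, \emph{The topology of quotient varieties}, Ann. of Math., 122 (1985), pp.~419--459.

\bibitem{PLR} S.~Pepin Lehalleur and R.~Rim\'anyi, \emph{Geometry of fibers of the multiplication map of deep linear neural networks}, preprint (2024).

\bibitem{PU} C.~E.~Pfaff and K.~Uhlenbeck, \emph{The continuum limit of the deep linear network}, arXiv:2611.00503 (2026).

\bibitem{SB} J.~R.~Shewchuk and S.~Bhattacharya, \emph{The geometry of the set of equivalent linear neural networks}, preprint (2024).

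\bibitem{Smale} S.~Smale, \emph{A convergent process of price adjustment and global Newton methods}, J. Math. Econom., 3 (1976), pp.~107--120.

\bibitem{Stewart} G.~W.~Stewart, \emph{On scaled projections and pseudoinverses}, Linear Algebra Appl., 112 (1989), pp.~189--193.

\bibitem{Wallach} N.~R.~Wallach, \emph{On Neeman's gradient flows}, arXiv:1605.00160 (2016).

\end{thebibliography}

\end{document}
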